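# When Does Reinforcement Learning with Foregone Payoff Information Converge?

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies Erev–Roth reinforcement learning when unchosen actions are also reinforced by their foregone payoffs, possibly at a discount. Funai (2019) proved almost sure convergence under a contraction condition. We remove that condition for all 2×2 games with arbitrary discounts, and for all two-player games without discounts. We also show that these results are close to exhaustive. Suppose that all players have the same number of actions, and set aside the case of three two-action players without discounts, which we leave open. In every remaining case, there is an open set of games in which the process almost surely fails to converge. For general games, we give a convergence criterion strictly weaker than Funai's, and a spectral test for it whose threshold is sharp. Every limit is a regular quantal response equilibrium, whatever the discounts.

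Keywords: Reinforcement learning; foregone payoffs; non-convergence; Hilbert's projective metric; regular quantal response equilibrium

## 1 Introduction

In this paper, we ask which games allow reinforcement learners who observe foregone payoffs to settle down. The model is that of Funai (2019). Each player keeps a weight for every action and randomises in proportion to the weights. After each round, the chosen action gains its realised payoff. Every other action of player $i$ gains a fraction $\delta_i\in(0,1]$ of the payoff that it would have earned.

Let $G$ send a mixed action profile to the profile of normalised expected reinforcements. Theorem 1 of Funai (2019) states that the choice probabilities converge almost surely to $p^*$ if, for some $\beta<1$,
$$\|G(p)-p^*\|_\infty\le\beta\|p-p^*\|_\infty\quad\text{for all }p. \tag{1}$$
He verifies (1) in several classes of 2×2 games when each $\delta_i$ is close to one. The condition excludes games with several equilibria of the learning process, and it can fail in a 2×2 game even without distortion.

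We show that no condition is needed in 2×2 games, or in two-player games of any size without distortion. In contrast, an arbitrarily small distortion by one player prevents convergence in some 3×3 games and in some 2×2×2 games. Without distortion, convergence can fail with three players and three actions, or with four players and two actions. For games with equally many actions per player, these results decide the question of universal convergence in all cases but one. We also replace (1) by a strictly weaker criterion for general games.

The closest earlier work is Funai (2019), whose journal version is Funai (2022). We quote results and numbering from the former. Rustichini (1999) treats foregone payoffs in single-person problems, and Camerer and Ho (1999) estimate the distortion from experiments. For the rule of Erev and Roth (1998) without foregone payoffs, Beggs (2005) analyses constant-sum games and Hopkins and Posch (2005) analyse partnership games. Hopkins (2002) reinforces unchosen actions by amounts that do not depend on their own payoffs. Our classification resembles the picture for fictitious play and its stochastic version (Shapley, 1964; Jordan, 1993; Benaïm and Hirsch, 1999). An additional difficulty here is that each player's speed of learning depends on his accumulated payoffs.

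Several tools are borrowed. The general criterion follows the shrinking-set arguments of Milgrom and Roberts (1991) and Tsitsiklis (1994). The spectral test uses the coefficient of Birkhoff (1957) in the manner of Gautier and Tudisco (2019) and Gautier et al. (2019). For cyclic 2×2 games, we add two storage functions whose cross terms cancel, a principle of Willems (1972) that Fox and Shamma (2013) applied to games. The new step is a change of clock under which such functions can be written down for every distortion. Our 3×3 example is inspired by the cycles that Hofbauer (1985) found under cyclic mutation.

## 2 Model

There are $N\ge2$ players. Player $i$ has a finite action set $S_i$ with $|S_i|\ge2$, and a strictly positive payoff function $\pi_i$ on $S=\prod_iS_i$. Payoffs are extended multilinearly to the set $\Delta=\prod_i\Delta_i$ of mixed action profiles. The vector of distortion factors is $\delta\in(0,1]^N$. We write $\mathbf 1$ for a vector of ones and $\odot$ for the coordinatewise product.

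When $a\in S$ is played, action $s\in S_i$ receives the reinforcement
$$r_{i,s}(a)=\begin{cases}\pi_i(s,a_{-i})&\text{if }s=a_i,\\ \delta_i\pi_i(s,a_{-i})&\text{otherwise.}\end{cases}$$
Let $\nu(w)_{i,s}=w_{i,s}/\sum_tw_{i,t}$. The initial weights $w_0$ are arbitrary positive numbers. Given the history $\mathcal F_n$ before period $n$, the players draw the components of $a_n$ independently according to $p_n=\nu(w_n)$. Then
$$w_{n+1}=w_n+r(a_n).$$

Let $C_i$ be the matrix with ones on the diagonal and $\delta_i$ elsewhere. The expected reinforcement at $x\in\Delta$ and its normalisation are
$$F_i(x)=(C_ix_i)\odot\pi_i(\cdot,x_{-i}),\qquad G(x)=\nu(F(x)).$$
By Brouwer's theorem, $G$ has a fixed point. All its fixed points are interior.

Reinforcements lie between two positive constants. Hence $w_n/(n+1)$ stays in a deterministic compact cube in the open positive orthant, $p_n$ stays away from the boundary of $\Delta$, and $p_{n+1}-p_n=O(1/n)$. The strong law for bounded martingale differences gives
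$$w_n=\sum_{k<n}F(p_k)+o(n)\quad\text{almost surely.} \tag{2}$$
In particular, almost surely, if $p_n\to p$, then $w_n/n\to F(p)$ and $p=G(p)$.

## 3 Convergence Results

### 3.1 Main results

**Theorem 1.** *Consider games with $N\ge2$ players and $m\ge2$ actions per player, and fix $\delta\in(0,1]^N$.*

*(i) Suppose that $N=2$, and that $m=2$ or $\delta=\mathbf 1$. Then in every game and from all initial weights, $p_n$ converges almost surely to a fixed point of $G$.*

*(ii) In every other case with $(N,m,\delta)\ne(3,2,\mathbf 1)$, there is a nonempty open set of games in which, from all initial weights, $p_n$ almost surely does not converge.*

*Proof.* Part (i) follows from Corollary 1 and Theorem 3 below. Part (ii) follows from Theorem 4. □

We begin with a criterion for general games. A *box* is a product $K=\prod_iK_i$ of nonempty compact convex sets $K_i\subset\Delta_i$. It is *self-generating* if $K_i\subset\operatorname{conv}G_i(K)$ for every $i$.

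For a positive matrix $H$, Birkhoff's coefficient is
$$\tau(H)=\frac{\sqrt\Lambda-1}{\sqrt\Lambda+1}\in[0,1),\qquad \Lambda=\max_{s,s',t,t'}\frac{H_{st}H_{s't'}}{H_{st'}H_{s't}}.$$
Put $\theta_i=\tau(C_i)=(1-\delta_i)/(1+\delta_i)$. Define an $N\times N$ matrix $M$ by
$$M_{ii}=\theta_i,\qquad M_{ij}=\max_{x\in\Delta}\tau\Big(\big(\pi_i(s,t,x_{-ij})\big)_{s\in S_i,\,t\in S_j}\Big)\quad(j\ne i),$$
where $x_{-ij}$ lists the mixed actions of the players other than $i$ and $j$. Let $\rho(M)$ be its spectral radius.

**Theorem 2.** *If every self-generating box is a single point, then $G$ has a unique fixed point $p^*$ and $p_n\to p^*$ almost surely. The hypothesis holds under condition (1). It also holds whenever $\rho(M)\le1$.*

*Proof.* See Appendix A. □

In a two-player game, let $A_i$ be player $i$'s payoff matrix, with his own actions as rows.

**Corollary 1.** *In a two-player game of any size, $p_n$ converges almost surely to the unique fixed point of $G$ if*
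$$\tau(A_1)\tau(A_2)\le\frac{4\delta_1\delta_2}{(1+\delta_1)(1+\delta_2)}. \tag{3}$$
*When $\delta=\mathbf 1$, this holds in every game, and $p_1^*$ and $p_2^*$ are the normalised Perron vectors of $A_1A_2$ and $A_2A_1$.*

*Proof.* For $N=2$, the inequality $\rho(M)\le1$ is equivalent to $M_{12}M_{21}\le(1-\theta_1)(1-\theta_2)$, which is (3). When $\delta=\mathbf 1$, the right side of (3) is one, and a fixed point satisfies $p_1^*\propto A_1p_2^*$ and $p_2^*\propto A_2p_1^*$. □

*Remark.* Theorem 2 is strictly stronger than Funai's theorem. Take $\delta=\mathbf 1$ and
$$A_1=\begin{pmatrix}100&1\\1&10\end{pmatrix},\qquad A_2=\begin{pmatrix}1&1\\10&10\end{pmatrix}.$$
Corollary 1 applies, and the first actions have limiting probabilities $110/211$ and $1/11$. Moving the second number to $0$ moves $G_{1,1}$ from $110/211$ to $1/11$, so (1) fails.

The threshold one for $\rho(M)$ cannot be raised. For a matrix $T$ with $T_{ii}=\theta_i$ and $|T_{ij}|<1$, consider the game
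$$S_i=\{-1,1\},\qquad \pi_i(a)=\prod_{j\ne i}(1+T_{ij}a_ia_j). \tag{4}$$
Write player $j$'s mean action as $\tanh\xi_j$. Then $F_{i,s}$ is proportional to $\prod_j(1+sT_{ij}\tanh\xi_j)$, where the product includes $j=i$. In these coordinates, $G$ is the map
$$\xi\mapsto\Big(\sum_jL_{T_{ij}}(\xi_j)\Big)_i,\qquad L_\tau(x):=\operatorname{artanh}(\tau\tanh x). \tag{5}$$
Thus the uniform profile is a fixed point, and the derivative of $G$ there is $T$.

**Proposition 1.** *Suppose that $T$ is nonnegative and $\rho(T)>1$. Then game (4) has $M=T$, and $p_n$ converges to the uniform profile with probability zero. With equal initial weights, $p_n$ has no deterministic almost sure limit.*

*Proof.* Rescaling rows does not change $\tau$, and $\tau((1+T_{ij}st)_{s,t})=T_{ij}$. So $M=T$. Since $\rho(T)$ is an eigenvalue of $T$, the second claim follows from Lemma 3 in Appendix C. With equal initial weights, the law of the process is invariant under $a\mapsto-a$, so a deterministic limit would have to be uniform. □

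### 3.2 Convergence in 2×2 games

In 2×2 games, convergence holds whether or not (3) does.

**Theorem 3.** *In every 2×2 game and for every $\delta\in(0,1]^2$, the map $G$ has finitely many fixed points, and $p_n$ converges almost surely to one of them. If $\det A_1\det A_2\le0$, the fixed point is unique.*

*Proof.* See Appendix B. □

This settles the two games in Corollary 2 of Funai (2019) for all distortions. Let $a>b>0$ and $A_1=\begin{pmatrix}a&b\\b&a\end{pmatrix}$. The partnership game has $A_2=A_1$, and matching pennies has $A_2=\begin{pmatrix}b&a\\a&b\end{pmatrix}$.

**Corollary 2.** *In matching pennies, $p_n$ converges almost surely to the mixed Nash equilibrium for every $\delta$. In the partnership game, it does so if*
$$\Big(\frac{a-b}{a+b}\Big)^2\le\frac{4\delta_1\delta_2}{(1+\delta_1)(1+\delta_2)}.$$
*Otherwise it converges almost surely to a profile that is not a Nash equilibrium.*

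*Proof.* In both games, the uniform profile is a fixed point and is the only interior Nash equilibrium. Theorem 3 gives the first claim and Corollary 1 the second. The partnership game is a positive multiple of (4) with $T_{12}=T_{21}=(a-b)/(a+b)$. Proposition 1 and Theorem 3 therefore give the third claim. □

*Remark.* For $a=2$, $b=1$ and a common distortion factor, Funai's sufficient condition requires the factor to exceed about $0.65$. Matching pennies needs no restriction, and the exact threshold in the partnership game is $1/5$.

### 3.3 Non-convergence in larger games

**Theorem 4.** *Fix the action sets and $\delta$, and suppose that one of the following holds:*

*(a) $N\ge4$;*

*(b) $N=3$ and $\delta\ne\mathbf 1$;*

*(c) $N=2$, $\delta\ne\mathbf 1$, and both players have at least three actions;*

*(d) $N=3$, $\delta=\mathbf 1$, and all players have at least three actions.*

*Then there is a nonempty open set of games in which $G$ has a unique fixed point but, from all initial weights, $p_n$ almost surely does not converge.*

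*Proof.* See Appendix C. □

By Corollary 1, each fixed two-player game has a neighbourhood of $\delta=\mathbf 1$ in which learning converges. Part (c) shows that no neighbourhood works for all 3×3 games.

### 3.4 Convergence to a regular quantal response equilibrium

Following Goeree et al. (2005), a *regular quantal response equilibrium* is a profile $x$ with $x_i=f_i(\pi_i(\cdot,x_{-i}))$ for each $i$. Here $f_i:\mathbb R^{S_i}\to\Delta_i$ must be continuously differentiable and strictly positive, with $\partial f_{i,s}/\partial y_s>0$, and with $f_{i,s}(y)>f_{i,t}(y)$ whenever $y_s>y_t$. Proposition 3 of Funai (2019) is the case $\delta=\mathbf 1$ of the next result.

**Proposition 2.** *For every game and every $\delta$, the fixed points of $G$ are the regular quantal response equilibria of a single profile of response functions.*

*Proof.* Fix $i$. Let $g$ be the inverse of the map $x\mapsto x/(\delta_i+(1-\delta_i)x)$ on $(0,\infty)$. It is smooth with $g'>0$. For positive $y$, there is a unique $\lambda(y)>0$ with $\sum_sg(y_s/\lambda)=1$. By the implicit function theorem, $\lambda$ is smooth and $\partial\lambda/\partial y_s>0$.

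Put $f_{i,s}(y)=g(y_s/\lambda(y))$. This function is positive and ranks actions as $y$ does. We have $\partial f_{i,t}/\partial y_s<0$ for $t\ne s$, and hence $\partial f_{i,s}/\partial y_s>0$.

For $y=\pi_i(\cdot,x_{-i})$, the equation $x_i=G_i(x)$ says that $\lambda x_{i,s}=(\delta_i+(1-\delta_i)x_{i,s})y_s$ for some $\lambda>0$ and all $s$. This is equivalent to $x_i=f_i(y)$.

Finally, we extend $f_i$ to $\mathbb R^{S_i}$ by Funai's device. We first apply to each coordinate a $C^1$ map $\mathbb R\to(0,\infty)$ that has positive derivative and is the identity on $[\min\pi_i,\max\pi_i]$. □

## 4 Conclusion

Reinforcement learning with foregone payoffs converges in every 2×2 game and in every two-player game without distortion. Its limits are regular quantal response equilibria. Among games with equally many actions per player, we have ruled out every other universal convergence result except one, for undistorted 2×2×2 games. That case remains open, as do some unequal sizes, such as distorted $2\times m$ games with $m\ge3$. Theorem 2 gives sufficient conditions in those cases.

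## Appendix A The proof of Theorem 2.

**The criterion.** Fix a sample path on which (2) holds. Let $K_i$ be the convex hull of the limit points of $p_{n,i}$, and let $K=\prod_iK_i$. Then $\operatorname{dist}(p_k,K)\to0$, so $\operatorname{dist}(G_i(p_k),G_i(K))\to0$. The numbers $f_k=\sum_sF_{i,s}(p_k)$ lie between two positive constants, and (2) gives
$$p_{n,i}=\frac{\sum_{k<n}f_kG_i(p_k)}{\sum_{k<n}f_k}+o(1).$$
The distance to a convex set is a convex function, so $\operatorname{dist}(p_{n,i},\operatorname{conv}G_i(K))\to0$. Hence $K$ is self-generating. By hypothesis it is a single point, so $p_n$ converges to a fixed point. Two distinct fixed points $p,q$ would give the self-generating box $\prod_i[p_i,q_i]$, so the fixed point is unique.

**Condition (1).** Let $K$ be self-generating and put $R=\max_{p\in K}\|p-p^*\|_\infty$. Each $K_i$ lies in the ball of radius $\beta R$ about $p_i^*$. Thus $R\le\beta R$, and $R=0$.

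**The spectral condition.** For positive vectors, let
$$d(x,y)=\frac14\log\max_{s,t}\frac{x_sy_t}{x_ty_s}.$$
This is a multiple of Hilbert's projective metric. It is unchanged when either vector is multiplied by a positive scalar, and $d(x\odot x',y\odot y')\le d(x,y)+d(x',y')$. The following form of Birkhoff's inequality appears in Cohen and Fausti (2023, Theorem 2.6). We include a proof.

**Lemma 1.** *For a positive matrix $H$, we have $d(Hx,Hy)\le L_{\tau(H)}(d(x,y))$.*

*Proof.* Put $\Gamma=\exp(4d(x,y))$. We may assume that $\Lambda,\Gamma>1$. Fix rows $s,t$ and give column $k$ probability proportional to $H_{tk}x_k$. With $f_k=H_{sk}/H_{tk}$ and $g_k=y_k/x_k$,
$$\frac{(Hy)_s(Hx)_t}{(Hy)_t(Hx)_s}=\frac{\mathbb E[fg]}{\mathbb Ef\,\mathbb Eg}.$$
After rescaling, $f=1+(\Lambda-1)f_0$ and $g=1+(\Gamma-1)g_0$, where $f_0,g_0$ take values in $[0,1]$. Let their means be $\alpha$ and $\beta$. The bound we seek is symmetric in $\Lambda$ and $\Gamma$, so assume that $\alpha\le\beta$. Since $\mathbb E[f_0g_0]\le\alpha$, the ratio is at most
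$$1+\frac{(\Lambda-1)(\Gamma-1)\alpha(1-\beta)}{(1-\alpha+\Lambda\alpha)(1-\beta+\Gamma\beta)}.$$
This is nonincreasing in $\beta$. At $\beta=\alpha$, the denominator is at least $\alpha(1-\alpha)(\sqrt\Lambda+\sqrt\Gamma)^2$. Therefore
$$\exp(2d(Hx,Hy))\le\frac{1+\sqrt{\Lambda\Gamma}}{\sqrt\Lambda+\sqrt\Gamma},$$
which is equivalent to $\tanh d(Hx,Hy)\le\tau(H)\tanh d(x,y)$. □

By strict concavity of $\tanh$ on $[0,\infty)$,
$$0<L_\tau(x)<\tau x\qquad(0<\tau<1,\ x>0). \tag{6}$$

Let $K$ be self-generating. Each $K_i$ is a compact set of positive vectors, so its $d$-diameter $D_i$ is finite. For $x,y\in K$, apply Lemma 1 to $C_i$, and then to $\pi_i$ while changing one opponent's mixed action at a time. This gives
$$d(G_i(x),G_i(y))\le\sum_jL_{M_{ij}}(D_j).$$
Taking a convex hull does not increase the diameter, because the inequalities $x_sy_t\le\exp(4D)\,x_ty_s$ are linear in each vector. Hence $D_i\le\sum_jL_{M_{ij}}(D_j)$.

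By (6), $D_i<(MD)_i$ whenever $D_i>0$. If $D\ne0$, it follows that $MD\ge(1+\varepsilon)D$ for some $\varepsilon>0$, and so $\rho(M)>1$. Thus $\rho(M)\le1$ forces $K$ to be a single point. □

## Appendix B The proof of Theorem 3.

We use a standard variant of the lemma of Robbins and Siegmund (1971).

**Lemma 2.** *Let $V_n$ and $D_n\ge0$ be adapted, with $V_n$ uniformly bounded. Suppose that, for constants $c,C>0$ and all $n\ge1$,*
$$\mathbb E[V_{n+1}-V_n\mid\mathcal F_n]\le-\frac{cD_n}{n}+\frac C{n^2},\qquad|D_{n+1}-D_n|\le\frac Cn.$$
*Then $D_n\to0$ almost surely.*

*Proof.* Taking expectations and summing shows that $\sum_nD_n/n<\infty$ almost surely. If $D_n\ge2\varepsilon$, then $D_k\ge\varepsilon$ for $n\le k\le(1+\varepsilon/C)n$. These terms contribute at least $\varepsilon\log(1+\varepsilon/C)$ to the series, so this happens for only finitely many $n$. □

If $\det A_1\det A_2=0$, then $\tau(A_1)\tau(A_2)=0$ and Corollary 1 applies. Two cases remain.

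### B.1 The case $\det A_1\det A_2>0$

Exchanging player 2's actions changes the signs of both determinants, so we may take both to be positive. Let $x$ and $y$ be the probabilities of the two players' first actions. With $\bar x=(x,1-x)$, define
$$g_i(x)=\log\frac{(A_i\bar x)_1}{(A_i\bar x)_2},\qquad H_i(x)=\log\frac{x\,(C_i\bar x)_2}{(1-x)(C_i\bar x)_1}.$$
These functions are analytic with positive derivatives on $(0,1)$. Each $g_i$ is bounded, and each $H_i$ maps $(0,1)$ onto $\mathbb R$.

Put $f_1=(1-x)F_{1,1}-xF_{1,2}$ and $f_2=(1-y)F_{2,1}-yF_{2,2}$. The updating rule gives
$$\mathbb E[p_{n+1,i,1}-p_{n,i,1}\mid\mathcal F_n]=\frac{f_i(p_n)}{w_{n,i,1}+w_{n,i,2}}+O(n^{-2}).$$
Moreover, $f_1$ has the sign of $g_1(y)-H_1(x)$, and $f_2$ has the sign of $g_2(x)-H_2(y)$.

Fixed points therefore correspond to the zeros of $H_1(x)-g_1(H_2^{-1}(g_2(x)))$. This analytic function tends to $-\infty$ at $0$ and to $+\infty$ at $1$, so it has finitely many zeros.

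As for perturbed potential games (Hofbauer and Sandholm, 2002), set
$$U(x,y)=g_1(y)g_2(x)-\int_{1/2}^xH_1g_2'-\int_{1/2}^yH_2g_1'.$$
Then $U_x=g_2'(x)(g_1(y)-H_1(x))$ and $U_y=g_1'(y)(g_2(x)-H_2(y))$. Both terms of $D=U_xf_1+U_yf_2$ are nonnegative, and $D$ vanishes exactly at the fixed points.

By Taylor's formula, Lemma 2 applies to $-U(p_n)$ and $D(p_n)$. Hence $p_n$ approaches the finite set of fixed points. Its steps tend to zero, so it converges to one of them.

### B.2 The case $\det A_1\det A_2<0$

Let $p^*$ be any fixed point. We prove that $p_n\to p^*$ almost surely, which also proves uniqueness. Throughout, $j$ is the opponent of $i$.

**Step 1: a change of scale and clock.** Using coordinatewise division, put $\hat p_{n,i}=p_{n,i}/p_i^*$ and $\hat w_{n,i}=w_{n,i}/F_i(p^*)$. These two vectors are proportional, because $F_i(p^*)\propto p_i^*$. Define positive stochastic matrices
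$$\hat A_i(s,t)=\frac{A_i(s,t)p^*_{j,t}}{(A_ip_j^*)_s},\qquad\hat C_i(s,t)=\frac{C_i(s,t)p^*_{i,t}}{(C_ip_i^*)_s}.$$
Their determinants have the same signs as those of $A_i$ and $C_i$, and
$$\mathbb E[\hat w_{n+1,i}-\hat w_{n,i}\mid\mathcal F_n]=(\hat C_i\hat p_{n,i})\odot(\hat A_i\hat p_{n,j}).$$

Let the row vector $k_1$ be the stationary distribution of $\hat A_1\hat A_2$, and let $k_2=k_1\hat A_1$. Both are positive, and
$$k_i\hat A_i=k_j\qquad(i=1,2). \tag{7}$$
Define
$$c_n=(k_1\hat p_{n,1})(k_2\hat p_{n,2}),\qquad t_n=1+\sum_{l<n}c_l,\qquad z_n=\hat w_n/t_n.$$
The $c_n$ lie between two positive constants. Thus $z_n$ stays in a deterministic compact cube in $(0,\infty)^4$, its steps are $O(1/n)$, and $c_n/t_{n+1}\ge c/n$ for some $c>0$ and all $n\ge1$. Since $t_{n+1}$ is $\mathcal F_n$-measurable,
$$\mathbb E[z_{n+1}-z_n\mid\mathcal F_n]=\frac{c_n}{t_{n+1}}h(z_n),\qquad h_i(z)=\frac{\hat C_iz_i}{k_iz_i}\odot\frac{\hat A_iz_j}{k_jz_j}-z_i. \tag{8}$$

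**Step 2: coordinates.** Let $\zeta_i=(\zeta_i^+,\zeta_i^-)$, with $\zeta_i^+>0>\zeta_i^-$, have mean zero and variance one under $k_i$. Then $\zeta_i^+\zeta_i^-=-1$. Write
$$z_i=X_i(\mathbf 1+u_i\zeta_i),\qquad X_i=k_iz_i.$$
It suffices to show that $u_i(z_n)\to0$ for both players.

By (7), $\hat A_i\zeta_j$ has mean zero under $k_i$, so $\hat A_i\zeta_j=\alpha_i\zeta_i$ for some $\alpha_i$. Subtracting the two coordinates gives $\alpha_i(\zeta_i^+-\zeta_i^-)=\det\hat A_i\,(\zeta_j^+-\zeta_j^-)$. Hence
$$\alpha_1\alpha_2<0. \tag{9}$$

Now fix $i$, drop that index, and put $v=\alpha_iu_j$. Let $\kappa=\det\hat C\in[0,1)$. The matrix $\hat C-\kappa I$ has two equal positive rows, each with sum $1-\kappa$. Therefore
$$\hat C(\mathbf 1+u\zeta)=\kappa(\mathbf 1+u\zeta)+b(u)\mathbf 1,$$
where $b$ is affine, $b(0)=1-\kappa$, and $b>0$ on the interval where $\mathbf 1+u\zeta$ is positive. On that interval, define
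$$R(u)=b(u)+\kappa(1+u\zeta^+)(1+u\zeta^-)>0.$$
This polynomial has constant term $1$ and quadratic coefficient $-\kappa$, so
$$R-uR'=1+\kappa u^2. \tag{10}$$

A dot will denote differentiation along the vector field $h$. We have
$$\dot z=\big((b+\kappa)\mathbf 1+\kappa u\zeta\big)\odot(\mathbf 1+v\zeta)-z.$$
Use $\zeta\odot\zeta=\mathbf 1+(\zeta^++\zeta^-)\zeta$ and compare the coefficients of $\mathbf 1$ and $\zeta$. This yields
$$\dot X=b+\kappa+\kappa uv-X,\qquad X\dot u=-bu+Rv. \tag{11}$$

**Step 3: a storage function.** Define
$$\psi(u)=\exp\Big(-\kappa\int_0^u\frac{s\,ds}{R(s)}\Big),\qquad\varphi(u)=\int_0^u\frac{s\,\psi(s)}{R(s)}\,ds,\qquad\chi=u\varphi'-\varphi.$$
Then $\varphi\ge0$ and $\kappa\varphi+\psi=1$. By (10),
$$\varphi''=\frac{\psi\,(R-uR'-\kappa u^2)}{R^2}=\frac{\psi}{R^2}>0.$$
Hence $\chi(0)=0$ and $\chi(u)>0$ for $u\ne0$.

Put $Y=X\varphi(u)$ and $Z=X\psi(u)=X-\kappa Y$. From (11),
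$$\dot Y=uv-b\chi-(X-\kappa)\varphi,\qquad\dot Z=b(1+\kappa\chi)-(X-\kappa)\psi.$$
Let $\gamma(s)=1/s-1/\kappa$ for $0<s<\kappa$, and $\gamma(s)=0$ for $s\ge\kappa$. Define
$$V=Y+\int_Z^\infty\gamma(s)\,ds.$$
As a function of $z$, this has a locally Lipschitz gradient, and
$$\dot V=uv-b\chi-\gamma(Z)\,b\,(1+\kappa\chi)-(X-\kappa)\big(\varphi-\gamma(Z)\psi\big).$$

We claim that $(X-\kappa)(\varphi-\gamma(Z)\psi)\ge0$. If $Z\ge\kappa$, then $\gamma(Z)=0$ and $X\ge Z\ge\kappa$, so the claim holds. If $Z<\kappa$, then
$$\varphi-\gamma(Z)\psi=\frac{\kappa\varphi+\psi}{\kappa}-\frac1X=\frac{X-\kappa}{\kappa X},$$
so it holds again. Restoring the indices, we have proved that
$$\dot V_i\le\alpha_iu_1u_2-b_i(u_i)\chi_i(u_i).$$

**Step 4: cancellation.** Put
$$W=\sum_i\frac{V_i}{|\alpha_i|},\qquad D=\sum_i\frac{b_i(u_i)\chi_i(u_i)}{|\alpha_i|}.$$
By (9), the cross terms cancel, so $\dot W\le-D$. On the cube containing $(z_n)$, both $D$ and the gradient of $W$ are Lipschitz. By (8) and Taylor's formula, Lemma 2 applies to $W(z_n)$ and $D(z_n)$. Thus $D(z_n)\to0$ almost surely. By compactness, $u_i(z_n)\to0$ for both players, and so $p_n\to p^*$. □

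## Appendix C The proof of Theorem 4.

### C.1 Unstable fixed points

We use the following special case of Theorem 1 of Brandière and Duflo (1996), in the corrected form of Raimond and Tarrès (2023, Theorem 2.2.4).

> Let $z_{n+1}-z_n=(h(z_n)+\varepsilon_{n+1})/(n+2)$, where the $\varepsilon_n$ are uniformly bounded martingale differences. Suppose that $h$ is $C^2$ near a zero $z^*$, and that $Dh(z^*)$ has an eigenvalue with positive real part. Let $\varepsilon_n^+$ be the spectral projection of $\varepsilon_n$ associated with all such eigenvalues. If $\liminf_n\mathbb E[\|\varepsilon_{n+1}^+\|^2\mid\mathcal F_n]>0$ almost surely on $\{z_n\to z^*\}$, then this event has probability zero.

Below, $DG$ acts on the tangent space of $\Delta$.

**Lemma 3.** *If $p^*$ is a fixed point and $DG(p^*)$ has an eigenvalue $\lambda$ with $\operatorname{Re}\lambda>1$, then $\mathbb P(p_n\to p^*)=0$.*

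*Proof.* The process $z_n=w_n/(n+1)$ has the stated form, with $h(z)=F(\nu(z))-z$ and $\varepsilon_{n+1}=r(a_n)-F(p_n)$. By (2), the events $\{p_n\to p^*\}$ and $\{z_n\to z^*\}$, where $z^*=F(p^*)$, agree up to a null set.

The maps $B=DF(p^*)D\nu(z^*)$ and $DG(p^*)=D\nu(z^*)DF(p^*)$ have the same nonzero eigenvalues. So $Dh(z^*)=B-I$ has the eigenvalue $\lambda-1$. Choose a nonzero complex row vector $\ell$ with $\ell B=\lambda\ell$.

If $\ell r(a)$ were constant on $S$, then $\ell F$ would be constant on $\Delta$, and we would have $\ell B=0$. Hence $\ell r(a)$ is not constant. It has positive variance under the interior profile $p^*$. On $\{p_n\to p^*\}$, the quantity $\mathbb E[|\ell\varepsilon_{n+1}|^2\mid\mathcal F_n]$ tends to this variance. Since $\ell\varepsilon_{n+1}=\ell\varepsilon_{n+1}^+$, the quoted theorem applies. □

It is convenient to allow zero payoffs temporarily. Call a game with nonnegative payoffs a *template* if it has three properties:

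1. We have $\sum_s\pi_i(s,a_{-i})>0$ for all $i$ and $a_{-i}$, so that $G$ is smooth near $\Delta$.
2. The map $G$ has exactly one fixed point $p^*$ in $\Delta$.
3. The derivative $DG(p^*)$ has an eigenvalue with real part greater than one, and $I-DG(p^*)$ is invertible.

**Lemma 4.** *Suppose that a template exists for given action sets and distortions. Then the conclusion of Theorem 4 holds for them. It also holds after adding actions, or adding players with arbitrary distortions.*

*Proof.* Give each added player the constant payoff one and no influence on the others. His component of $G$ is an affine contraction of his own simplex, so the enlarged game is a template.

Let each added action pay its owner zero, and let the other players' payoffs treat it as a fixed old action. Then $G$ maps into the face spanned by the old actions and agrees with the old map on that face. No fixed points are added, and all added eigenvalues are zero. So the game is again a template.

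Now perturb the payoffs slightly so that they become strictly positive. By compactness, all fixed points lie near $p^*$. By the implicit function theorem there is only one, and by continuity it still has an eigenvalue with real part greater than one. Lemma 3 and (2) show that convergence has probability zero. These perturbations form a nonempty open set. □

It remains to construct templates. We use the following observation twice.

(∗) *If a real invertible matrix $Q$ has $\operatorname{tr}Q>0$ and $\operatorname{tr}Q^{-1}=0$, then it has an eigenvalue with negative real part.*

Indeed, if all real parts were nonnegative, $\operatorname{tr}Q^{-1}=0$ would force them all to vanish, contradicting $\operatorname{tr}Q>0$.

### C.2 Two actions per player

Put $\eta_i=1-\theta_i\in(0,1]$, and let $\sigma<1$ be close to one. We use game (4). Formula (5) remains valid at interior profiles when some $|T_{ij}|=1$.

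**Case (a).** It suffices to take $N=4$. For $i\ne j$, let $T_{ij}=\sigma\eta_jE_{ij}$, where
$$E=\begin{pmatrix}0&1&0&-1\\1&0&0&0\\0&1&0&1\\0&0&1&0\end{pmatrix}.$$
All payoffs are positive. Direct expansion gives
$$\det(\operatorname{diag}(d)-E)=(d_1d_2-1)(d_3d_4-1)+1. \tag{12}$$

At a fixed point, put $y_j=L_{\sigma\eta_j}(\xi_j)$. By (6) and oddness, $\xi_j-L_{\theta_j}(\xi_j)=d_jy_j$ for some $d_j\ge1$. Then (5) gives $(\operatorname{diag}(d)-E)y=0$. By (12), $y=0$, so the uniform profile is the only fixed point.

The matrix $Q=I-T=(I-\sigma E)\operatorname{diag}(\eta)$ is invertible for $0<\sigma\le1$, by (12) with $d_j=1/\sigma$. The partial derivatives of (12) vanish at $d=\mathbf 1$, so $Q^{-1}$ has zero diagonal when $\sigma=1$. By (∗), $T$ then has an eigenvalue with real part greater than one. This persists for $\sigma$ close to one, and we have a template.

**Case (b).** With indices modulo three, let
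$$T_{i,i+1}=-1,\qquad T_{i+1,i}=-\sigma\eta_i\eta_{i+1}.$$
Action $-a_{i+1}$ always pays player $i$ a positive amount, so property 1 holds. At a fixed point, player $i$ can play a pure action only if player $i+1$ plays the opposite pure action. This is impossible around a cycle of length three, so all fixed points are interior.

By (5) and (6), a fixed point satisfies $\tilde Q\xi=0$ for a matrix with
$$\tilde Q_{ii}=d_i\in[\eta_i,1],\qquad\tilde Q_{i,i+1}=1,\qquad\tilde Q_{i+1,i}=t_id_id_{i+1},\quad t_i\in[0,1].$$
Here we have replaced each $L_\tau(\xi_j)$ by its secant slope times $\xi_j$, taking the slope to be $\tau$ if $\xi_j=0$. We have $d_i<1$ whenever $\delta_i<1$, so $q=d_1d_2d_3\in(0,1)$. Now
$$\det\tilde Q=1+q(1-t_1-t_2-t_3)+q^2t_1t_2t_3.$$
This is affine in each $t_i$. Its values at the vertices of $[0,1]^3$ are $1+q$, $1$, $1-q$ and $(1-q)^2$, so it is positive. Hence $\xi=0$.

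The same calculation shows that $Q=I-T$ is invertible for $0<\sigma\le1$. At $\sigma=1$, all its principal 2×2 minors vanish, so $\operatorname{tr}Q^{-1}=0$. By (∗) and continuity, we have a template for $\sigma$ close to one.

### C.3 Three actions per player

Label the actions $0,1,2$ modulo three. For $c\ge0$ and a probability vector $x$, let $\Phi_c(x)$ be the probability vector proportional to $(x_s/(1+cx_s))_s$. Given $c_1,c_2\ge0$, not both zero, put
$$\epsilon_i=\frac1{1+c_i/3},\qquad\epsilon=\epsilon_1\epsilon_2,\qquad\mu=\frac23(1-\epsilon),\qquad(Aq)_s=(1-\mu)q_s+\mu q_{s+1}.$$
On vectors with sum zero, the eigenvalues of $A$ are $\epsilon\pm\mathrm i\omega$, where $\omega=\sqrt3\mu/2>0$.

**Lemma 5.** *The uniform vector is the only probability vector $q$ with $Aq=\Phi_{c_1}(\Phi_{c_2}(q))$.*

*Proof.* For a solution, $Aq$ and $q$ have the same support, so $q$ is positive. The right side has coordinates $\lambda q_s/(1+cq_s)$ for some $\lambda,c>0$. Thus $q_{s+1}=f(q_s)$, where
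$$f(x)=\frac1\mu\Big(\frac{\lambda x}{1+cx}-(1-\mu)x\Big).$$
If two coordinates of $q$ agree, then all three agree. Suppose instead that they are distinct.

Since $f$ is concave, it cannot send the middle value to the smallest. After rotating the labels, we therefore have $q_0<q_1<q_2$. Put $t=q_2/q_1>1$. Since $f(x)/x$ is decreasing, $q_0\le q_1/t$.

Let $J(x)=(x_2-x_1)/(x_2+4x_1)$. For a probability vector with $x_2>x_1>0$, we have $9x_1x_2\le(x_1+x_2)(x_2+4x_1)\le x_2+4x_1$. With Bernoulli's inequality, this gives
$$J(\Phi_c(x))=\frac{x_2-x_1}{x_2+4x_1+5cx_1x_2}\ge\frac{J(x)}{1+5c/9}\ge(1+c/3)^{-5/3}J(x)$$
for every $c\ge0$. Applying this twice, we obtain
$$J(Aq)\ge\epsilon^{5/3}J(q)>0. \tag{13}$$

On the other hand, $(Aq)_1=(1-\mu+\mu t)q_1$ and $(Aq)_2\le((1-\mu)t+\mu/t)q_1$. Since $J$ increases in $x_2$,
$$J(Aq)\le J(q)\,\frac{1-\mu(2+1/t)}{1+\mu k},\qquad k=\frac{(3t-1)(t-1)}{t(t+4)}. \tag{14}$$
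Let $k_0=\max\{0,\frac12-\frac1t\}$. Then $k\ge k_0$, because $k>0$ and
$$2(3t-1)(t-1)-(t-2)(t+4)=5(t-1)^2+5>0.$$
Taylor's formula gives $\epsilon^{5/3}=(1-\frac32\mu)^{5/3}>1-\frac52\mu+\frac54\mu^2$. Since $0\le k_0\le\frac12$,
$$\epsilon^{5/3}(1+\mu k)>\big(1-\tfrac52\mu+\tfrac54\mu^2\big)(1+\mu k_0)\ge1-\big(\tfrac52-k_0\big)\mu\ge1-\mu(2+1/t).$$
So (14) contradicts (13). □

**Case (c).** Take $c_i=(1-\delta_i)/\delta_i$, $A_1=A$ and $A_2=I$. Property 1 holds. A fixed point satisfies $\Phi_{c_1}(p_1)=Ap_2$ and $\Phi_{c_2}(p_2)=p_1$, so it is uniform by Lemma 5. At the uniform profile,
$$DG(v_1,v_2)=\big((1-\epsilon_1)v_1+Av_2,\ v_1+(1-\epsilon_2)v_2\big).$$
Its eigenvalues are $1+z$, where $(z+\epsilon_1)(z+\epsilon_2)=\epsilon\pm\mathrm i\omega$. With $\bar\epsilon=(\epsilon_1+\epsilon_2)/2$, this equation reads
$$(z+\bar\epsilon)^2=\bar\epsilon^2\pm\mathrm i\omega.$$
No root is zero. The principal square root of the right side has real part greater than $\bar\epsilon$, so some root has positive real part. The game is therefore a template.

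**Case (d).** Take the matrix $A$ associated with $(c_1,c_2)=(3,0)$, so that $\epsilon=1/2$. Let
$$\pi_1(a)=\big(1+3\cdot\mathbb 1_{\{a_3=a_1\}}\big)A_{a_1a_2},\qquad\pi_2(a)=\mathbb 1_{\{a_2=a_1\}},\qquad\pi_3(a)=\mathbb 1_{\{a_3=a_1\}}.$$
Property 1 holds. Since $\delta=\mathbf 1$, a fixed point satisfies $p_2=p_3=p_1$ and $\Phi_3(p_1)=Ap_1$. It is uniform by Lemma 5. At that profile,
$$DG(v_1,v_2,v_3)=\big(Av_2+\tfrac12v_3,\ v_1,\ v_1\big).$$
The eigenvalues are zero and the square roots of $1\pm\mathrm i\omega$. None equals one, and the principal roots have real part greater than one. This game is also a template.

Lemma 4 now proves Theorem 4 in all four cases. □
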